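# A counting proof of the rank test for pencils of pattern matrices, with applications to structured systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern matrix records which entries of a real matrix are zero, nonzero, or arbitrary. Shali, van Waarde, Camlibel and Trentelman proved that the controllability rank conditions hold for all descriptor systems with a given pattern if and only if three pattern matrices have full row rank. In that case, every regular system with that pattern is controllable. We give a shorter proof of this theorem, with no additional assumptions. It rests on two facts: a vanishing sum cannot have exactly one nonzero term, and the $r$ numbers $1,\dots,1,1-r$ add up to zero. The same argument gives their characterization of strong structural input-state observability.

## I. Introduction

Since the work of Lin [1], properties of linear systems have been studied through the positions of the zeros in the system matrices. Mayeda and Yamada [2] asked when *every* system with a given zero/nonzero pattern is controllable. Their answer consists of conditions on subsets of the states; see [3, Theorem III.3] for a formulation over both the real and the complex numbers. Jia et al. [4] also allowed arbitrary entries, and reduced the question to rank tests on two pattern matrices. For descriptor systems, Popli et al. [5] gave conditions in terms of triangular forms.

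Shali, van Waarde, Camlibel and Trentelman [6] treated descriptor systems by adding pattern matrices. Their main theorem [6, Theorem 2] and its counterpart for input-state observability [6, Theorem 4] share one difficulty. The rank conditions involve a pencil $F-\lambda G$ with a complex parameter, while the test involves real matrices whose pattern is the sum of the patterns of $F$ and $G$. In [6], this gap is bridged in four steps:

1. A case analysis splits every matrix in the class of a sum of patterns into two summands with the respective patterns.
2. A complex kernel vector $x+iy$ is replaced by a real vector $x+\alpha y$, where $\alpha$ avoids three exceptional sets.
3. The columns of $G$ are rescaled so that this real vector is a kernel vector.
4. For input-state observability, a second rescaling replaces a nonsingular diagonal matrix by the identity.

The contribution of this paper is a proof of both theorems that needs none of these steps. We apply a counting argument to the entries of $F$ and $G$ together, before they are added. The resulting condition depends only on the sum of the two patterns, so the pencil can be replaced by that sum.

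Counting nonzero terms on the support of a kernel vector is a classical idea. It underlies the subset conditions in [2], [3], and the relation between null vectors and *forts* in zero forcing (see, e.g., [7, Section 6.2]), from which we borrow that name. Our forts are also the row dependencies of superboolean matrix theory [8]. For a single pattern matrix, the criterion below is a reformulation of the color change rule in [4, Theorem 11]; see [9] for earlier results on ranks of zero patterns. We claim no novelty for these ideas or for the two theorems, only for the shorter derivation. None of the results just mentioned is used in our proofs.

Section II introduces the notation and proves the one lemma that we need. Section III deduces the two theorems, and Section IV concludes.

## II. Pattern matrices

We use the notation of [4], [6]. A *pattern matrix* has its entries in $\{0,\ast,?\}$.

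**Definition 1.** The *pattern class* $\mathcal P(\mathcal M)$ of a pattern matrix $\mathcal M$ consists of the real matrices of the same size that are zero wherever $\mathcal M$ has a $0$ and nonzero wherever $\mathcal M$ has a $\ast$. We say that $\mathcal M$ has *full row (column) rank* if every member of $\mathcal P(\mathcal M)$ has linearly independent rows (columns).

Pattern matrices of the same size are added entry by entry, using the following table.

| $+$ | $0$ | $\ast$ | $?$ |
|:-:|:-:|:-:|:-:|
| $0$ | $0$ | $\ast$ | $?$ |
| $\ast$ | $\ast$ | $?$ | $?$ |
| $?$ | $?$ | $?$ | $?$ |

This addition is commutative and associative. A list of symbols has sum $\ast$ exactly when one of them is $\ast$ and all others are $0$.

**Definition 2.** A *fort* of a pattern matrix $\mathcal M$ is a nonempty set $S$ of row indices such that $\sum_{i\in S}\mathcal M_{ij}\neq\ast$ for every column $j$.

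The following lemma contains all the work.

**Lemma 1.** *For pattern matrices $\mathcal F$ and $\mathcal G$ of the same size, the following are equivalent:*

- (a) *$F-\lambda G$ has full row rank for all $F\in\mathcal P(\mathcal F)$, $G\in\mathcal P(\mathcal G)$ and nonzero $\lambda\in\mathbb C$.*
- (b) *$\mathcal F+\mathcal G$ has no fort.*
- (c) *$\mathcal F+\mathcal G$ has full row rank.*

*If $\mathcal G$ has no entry $?$ and at most one $\ast$ in each column, the equivalence remains true when $G$ in* (a) *is fixed to be the matrix obtained from $\mathcal G$ by replacing each $\ast$ by $1$.*

*Proof.* Given a nonempty set $S$ of row indices, let $L_j$ be the list of the symbols $\mathcal G_{ij}$, $i\in S$, followed by the symbols $\mathcal F_{ij}$, $i\in S$. Then $S$ is a fort of $\mathcal F+\mathcal G$ if and only if no $L_j$ has sum $\ast$.

(b) ⇒ (a). Suppose that $z^\top(F-\lambda G)=0$ for some $F$, $G$, $\lambda$ as in (a) and a complex vector $z\neq0$. Let $S=\{i\mid z_i\neq0\}$. For every $j$,
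$$
\sum_{i\in S}(-\lambda z_i)\,G_{ij}+\sum_{i\in S}z_i\,F_{ij}=0 .
$$
The coefficients $-\lambda z_i$ and $z_i$ are nonzero. If $L_j$ had sum $\ast$, the left-hand side would have exactly one nonzero term, which is impossible. Hence $S$ is a fort.

(a) ⇒ (b). Suppose that $S$ is a fort. Form $F$ and $G$ by replacing every $\ast$ and $?$ in $\mathcal F$ and $\mathcal G$ by $1$. Then, for each $j$ such that $L_j$ has $r_j\geq1$ symbols other than $0$, change the entry belonging to the last of them to $1-r_j$. This value is zero only if $r_j=1$, and then the symbol is $?$ because $S$ is a fort. Thus $F\in\mathcal P(\mathcal F)$ and $G\in\mathcal P(\mathcal G)$. The entries belonging to each $L_j$ add up to zero, so the rows of $F+G$ indexed by $S$ add up to zero. Hence (a) fails at $\lambda=-1$.

(b) ⇔ (c). Apply the equivalence just proved to the pair $(\mathcal F+\mathcal G,\,0)$. For this pair, (a) becomes (c), and (b) is unchanged.

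For the final assertion, it suffices to check that the construction changes no entry of $G$ to $1-r_j$. If the last symbol other than $0$ in $L_j$ came from $\mathcal G$, then by the assumption on $\mathcal G$ it would be a $\ast$ and the rest of $L_j$ would be $0$. This cannot happen for a fort. ∎

The equivalence of (a) and (c), together with its transpose, gives [6, Lemma 1].

**Remark 1.** Steps 2 and 3 in the introduction could also be avoided by taking a known rank criterion for a single pattern and checking that it holds over $\mathbb C$. That route needs a proof of the criterion, and it leaves steps 1 and 4 in place. The proof of (a) ⇔ (b) is the same for two patterns as for one, and treating two at once removes those steps as well.

## III. Applications

We now apply Lemma 1 to structured systems. As in [6], each system property is first expressed by a known rank criterion for a single numerical system. These two criteria do not involve patterns, and they are the only results that we quote.

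### A. Controllability of linear descriptor systems

Consider the system
$$
E\dot x(t)=Ax(t)+Bu(t),
$$
with $E,A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. It is *regular* if $\det(\lambda E-A)$ is not the zero polynomial. A regular system is *controllable* if every initial state in $\mathbb R^n$ can be steered to every final state in $\mathbb R^n$ in any given positive time. Here the inputs are $h-1$ times piecewise continuously differentiable, where $h$ is the index of the system.

**Proposition 1** ([10, Theorem 2-2.1]). *A regular system $(E,A,B)$ is controllable if and only if*
$$
\operatorname{rank}\begin{bmatrix}E&B\end{bmatrix}
=\operatorname{rank}\begin{bmatrix}A-\lambda E&B\end{bmatrix}=n
\quad\text{for all }\lambda\in\mathbb C. \tag{1}
$$

Let $\mathcal E,\mathcal A\in\{0,\ast,?\}^{n\times n}$ and $\mathcal B\in\{0,\ast,?\}^{n\times m}$.

**Definition 3.** The triple $(\mathcal E,\mathcal A,\mathcal B)$ is *regularly strongly structurally controllable* if every regular system in $\mathcal P(\mathcal E)\times\mathcal P(\mathcal A)\times\mathcal P(\mathcal B)$ is controllable.

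We can now prove the main theorem.

**Theorem 1** ([6, Theorem 2]). *Every $(E,A,B)\in\mathcal P(\mathcal E)\times\mathcal P(\mathcal A)\times\mathcal P(\mathcal B)$ satisfies (1) if and only if the pattern matrices*
$$
\begin{bmatrix}\mathcal E&\mathcal B\end{bmatrix},\qquad
\begin{bmatrix}\mathcal A&\mathcal B\end{bmatrix},\qquad
\begin{bmatrix}\mathcal A+\mathcal E&\mathcal B\end{bmatrix} \tag{2}
$$
*have full row rank. In that case, $(\mathcal E,\mathcal A,\mathcal B)$ is regularly strongly structurally controllable.*

*Proof.* By Definition 1, the first two matrices in (2) have full row rank exactly when all triples satisfy the equalities in (1) at $\lambda=0$. Now apply Lemma 1 with
$$
\mathcal F=\begin{bmatrix}\mathcal A&\mathcal B\end{bmatrix},\qquad
\mathcal G=\begin{bmatrix}\mathcal E&0\end{bmatrix}.
$$
It shows that the third matrix has full row rank exactly when $\begin{bmatrix}A-\lambda E&B\end{bmatrix}$ has rank $n$ for all triples and all $\lambda\neq0$. This proves the equivalence. The last statement follows from Proposition 1. ∎

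The next example illustrates the construction in Lemma 1.

**Example 1.** Let
$$
\mathcal E=\begin{bmatrix}\ast&0\\0&0\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}\ast&?\\ \ast&0\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}\ast\\ \ast\end{bmatrix}.
$$
The set $\{1,2\}$ is a fort of $\begin{bmatrix}\mathcal A+\mathcal E&\mathcal B\end{bmatrix}$, with $(r_1,r_2,r_3)=(3,1,2)$. The construction gives
$$
E=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
A=\begin{bmatrix}1&0\\-2&0\end{bmatrix},\qquad
B=\begin{bmatrix}1\\-1\end{bmatrix},
$$
and the rows of $\begin{bmatrix}A+E&B\end{bmatrix}$ add up to zero. This triple violates (1), but it is not regular. The construction therefore gives no converse to the last statement of Theorem 1, which is also only a sufficient condition in [6].

### B. Input-state observability

Next, consider the system
$$
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
$$
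with state in $\mathbb R^n$, continuous input in $\mathbb R^m$ and output in $\mathbb R^p$. It is *input-state observable* if the output on $[0,\infty)$ determines both the initial state and the input.

**Proposition 2** ([11, Theorem 3.3], as quoted in [6]). *The system $(A,B,C,D)$ is input-state observable if and only if*
$$
\operatorname{rank}\begin{bmatrix}A-\lambda I&B\\C&D\end{bmatrix}=n+m \tag{3}
$$
*for all $\lambda\in\mathbb C$.*

Let $\mathcal A,\mathcal B,\mathcal C,\mathcal D$ be pattern matrices of the corresponding sizes. Write $\mathcal I$ for the $n\times n$ pattern matrix with $\ast$ on the diagonal and $0$ elsewhere.

**Definition 4.** The quadruple $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ is *strongly structurally input-state observable* if every system in $\mathcal P(\mathcal A)\times\mathcal P(\mathcal B)\times\mathcal P(\mathcal C)\times\mathcal P(\mathcal D)$ is input-state observable.

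In (3), the coefficient of $\lambda$ is a fixed matrix. This is the situation covered by the final assertion of Lemma 1.

**Theorem 2** ([6, Theorem 4]). *The quadruple $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$ is strongly structurally input-state observable if and only if both*
$$
\begin{bmatrix}\mathcal A&\mathcal B\\ \mathcal C&\mathcal D\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}\mathcal A+\mathcal I&\mathcal B\\ \mathcal C&\mathcal D\end{bmatrix} \tag{4}
$$
*have full column rank.*

*Proof.* The first matrix in (4) has full column rank exactly when all systems with the given pattern satisfy (3) at $\lambda=0$. Let
$$
\mathcal F=\begin{bmatrix}\mathcal A&\mathcal B\\ \mathcal C&\mathcal D\end{bmatrix}^\top,\qquad
\mathcal G=\begin{bmatrix}\mathcal I&0\\0&0\end{bmatrix}^\top .
$$
Then $\mathcal G$ has no entry $?$ and at most one $\ast$ in each column. By the final assertion of Lemma 1, the second matrix in (4) has full column rank exactly when all these systems satisfy (3) for every $\lambda\neq0$. Proposition 2 completes the proof. ∎

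**Remark 2.** The remaining application in [6] is a sufficient condition for strong structural output controllability. It involves no pencil and follows directly from the definition of the product of pattern matrices, so we have nothing to add to its proof.

## IV. Conclusion

We have derived the theorems of [6] on descriptor controllability and input-state observability, in their original generality, from one counting argument. The support of a left kernel vector of the pencil at a nonzero $\lambda$ is a fort, and every fort yields an explicit integer pencil with dependent rows at $\lambda=-1$. Since forts depend only on the sum of the two patterns, the rank tests follow without splitting pattern classes, choosing generic real vectors, or rescaling.
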